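# A short derivation of the estimators of Underdamped Langevin Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin Inference reconstructs the force and noise fields of a second-order stochastic equation from sampled positions. Its estimators have been derived by multiplying stochastic Taylor series and sorting the cross terms. Here we obtain all of them from one short-time expansion, proved by applying Itô's formula twice. The proof covers any dimension, nonlinear forces, multiplicative noise and non-Gaussian measurement errors. It assumes smooth fields and basis functions of polynomial growth, finite moments, and centered, time-uncorrelated errors of size $\epsilon\le\Delta t$ that are independent of the motion. The bias of the corrected local estimators is $O(\Delta t+\epsilon^2/\Delta t^2+\epsilon^3/\Delta t^4)$, and the last term cannot be dropped in general.

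---

Tracking experiments on cells and animal groups record positions, whereas an underdamped equation of motion also involves velocities and accelerations. Finite differences for these two quantities contain the same random kicks and the same measurement errors. A regression of one on the other is therefore biased, however finely the motion is sampled.

For linear damping this bias was computed by Pedersen et al. [1]; see also Ferretti et al. [2]. Rigorous corrections for parametric models with exact positions go back to Gloter [3] and have since been extended [4]. Brückner, Ronceray and Broedersz [5] treated general force and noise fields, with measurement errors, in the projection formalism of Ref. [6]. They derive their method, Underdamped Langevin Inference (ULI), from products of Itô–Taylor series and, for the noise term, a linear system built on a $7\times6$ matrix. The closest later work is that of Low [7,8]. Low reduces this system to two unknowns by using second differences, corrects a misprinted coefficient, and notes that the neglected terms include one of order $\epsilon^2/\Delta t^2$. That argument still uses the series of Ref. [5] and examines their cross terms individually.

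Here we prove the ULI formulas, with bounds on the remainders, without these series. We regard the finite differences as the endpoint of an auxiliary diffusion, in which measurement errors only shift the starting point. One lemma then gives the mean of any smooth function of the data. No iterated stochastic integrals occur, and multiplicative noise needs no separate treatment. The tools are classical: the Peano kernel of a finite difference, whose overlaps $2/3$ and $1/6$ are familiar in this context [2,3], and the expansion of a conditional mean by repeated use of Itô's formula [9]. The simplification comes from applying the second to the process defined by the first. We state the results below and prove them in the Supplementary Material.

Consider the $d$-dimensional Itô equation

$$
dx=v\,dt,\qquad dv=F(x,v)\,dt+\sigma(x,v)\,dW. \tag{1}
$$

Write $z=(x,v)$, $\Sigma=\sigma\sigma^{\mathsf T}$ and $h=\Delta t$. The data are $y_j=x(jh)+\eta_j$. Repeated Greek indices are summed. Call a function *regular* if it is smooth and if it and each of its derivatives grow at most polynomially. We assume throughout:

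* **(A1)** $F$, $\Sigma$ and the basis functions are regular.
* **(A2)** Each moment of $z(t)$ is bounded over the times considered, as holds for a stationary process with finite moments.
* **(A3)** The errors are centered and independent of $(z,W)$, with $E\eta_j\eta_k^{\mathsf T}=\Lambda\delta_{jk}$ and $\|\eta_j\|_{L^q}\le C_q\epsilon$ for all finite $q$. In fixed units, $\epsilon\le h\le1$.

The estimators are built from windows of four consecutive samples. For the window starting at time $0$, set

$$
u=\frac{y_1-y_0}{h},\qquad A=\frac{y_0-2y_1+y_2}{h},\qquad B=\frac{y_1-2y_2+y_3}{h}. \tag{2}
$$

The discrete acceleration is $\hat a=A/h$. The position and velocity are estimated by

$$
X=\sum_{j=0}^3p_jy_j,\qquad V=u+\frac\lambda2A+\lambda'B, \tag{3}
$$

with fixed real weights and $\sum_jp_j=1$. In all formulas for the force we take $\lambda'=0$. Then $\lambda=0$ gives the one-sided velocity and $\lambda=1$ the central one.

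Let $E_0$ denote the mean conditioned on the motion up to the start of the window, and let $c$ be any regular function. Inside a mean or an average, $c$ and its derivatives are evaluated at $(X,V)$. Elsewhere, fields are evaluated at the true state $z(0)$. Remainder bounds hold in every $L^q$, $q<\infty$.

**Correcting for discrete sampling –** We begin with exact positions.

**Theorem 1.** *Assume (A1) and (A2), with $\epsilon=0$, and put $\kappa=(1+2\lambda)/6$. Then*

$$
E_0[\hat a_\mu c]=F_\mu c+\kappa\,\Sigma_{\mu\nu}\partial_{v_\nu}c+O(h), \tag{4}
$$

$$
E_0\big[\tfrac{3h}{2}\hat a_\mu\hat a_\nu c\big]=\Sigma_{\mu\nu}c+O(h). \tag{5}
$$

Averaging over a stationary law gives Eqs. (S25) and (S30) of Ref. [5]. Equation (5) measures the noise, which allows the bias in Eq. (4) to be subtracted. Its prefactor is $1/6$ for the one-sided velocity and $1/2$ for the central one.

**Including measurement errors –** In Low's form [7,8], the four-point estimators of $\Sigma$ and $\Lambda$ are

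$$
\begin{aligned}
S&=\frac{6}{11h}\Big[AA^{\mathsf T}+BB^{\mathsf T}+\tfrac32(AB^{\mathsf T}+BA^{\mathsf T})\Big],\\
L&=\frac{h^2}{44}\Big[AA^{\mathsf T}+BB^{\mathsf T}-4(AB^{\mathsf T}+BA^{\mathsf T})\Big].
\end{aligned} \tag{6}
$$

These are Eqs. (S70) and (S71) of Ref. [5], with the misprinted entry $-6$ of the former replaced by $-3$ [7].

**Theorem 2.** *Assume (A1)–(A3), and put $\delta=h+\epsilon^2/h^2+\epsilon^3/h^4$. Then*

$$
E_0[\hat a_\mu c]=F_\mu c+\kappa\,\Sigma_{\mu\nu}\partial_{v_\nu}c
+\Lambda_{\mu\nu}\Big[\frac{3(\lambda-1)}{h^3}\partial_{v_\nu}c+\frac{p_0-2p_1+p_2}{h^2}\partial_{x_\nu}c\Big]+O(\delta), \tag{7}
$$

$$
E_0\big[\tfrac{3h}{2}\hat a_\mu\hat a_\nu c\big]=\big(\Sigma_{\mu\nu}+9\Lambda_{\mu\nu}/h^3\big)c+O(\delta), \tag{8}
$$

$$
E_0[S_{\mu\nu}c]=\Sigma_{\mu\nu}c+O(\delta), \tag{9}
$$

*and $E_0L=\Lambda+O(h^4)$. In particular, the symmetric weights $\lambda=1$, $p=(\frac13,\frac13,\frac13,0)$ give*

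$$
E_0\big[\hat a_\mu c-\tfrac12S_{\mu\nu}\partial_{v_\nu}c\big]=F_\mu c+O(\delta). \tag{10}
$$

*The remainder improves to $O(h)$ in Eq. (7) if $c$ is affine, and in Eqs. (8) and (9) if $c$ is constant. It improves to $O(h+\epsilon^2/h^2)$ in Eq. (7) for symmetric weights and jointly Gaussian errors.*

Equations (9) and (10) justify the error-corrected estimators (S92) and (S48) of Ref. [5]. They remove the terms $\Lambda/h^3$, which compete with $\Sigma$ once $\epsilon\sim\sigma h^{3/2}$. Equation (9) holds for all weights in Eq. (3), a freedom noted by Low. This includes the choice $p_j=1/4$, $\lambda=5/3$, $\lambda'=1/6$ of Ref. [5].

At fixed $h$ we have $\delta=h+O(\epsilon^2)$, which is the remainder quoted in Ref. [5]. The term $\epsilon^2/h^2$ is the one identified by Low. The term $\epsilon^3/h^4$ is invisible at second order in the errors, but Section 3 shows that skewed errors attain it.

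**Inference from one trajectory –** Let $\langle\cdot\rangle$ be the average over $N$ successive windows, and let $\tau=Nh$. For a finite basis $b$, put $\hat G_{\alpha\beta}=\langle b_\alpha b_\beta\rangle$ and $\hat c=\hat G^{-1/2}b$. The ULI coefficients are

$$
\hat\Sigma_{\mu\nu\alpha}=\langle S_{\mu\nu}\hat c_\alpha\rangle,\qquad
\hat F_{\mu\alpha}=\langle\hat a_\mu\hat c_\alpha\rangle-\kappa\langle\hat\Sigma_{\mu\nu}\partial_{v_\nu}\hat c_\alpha\rangle, \tag{11}
$$

where $\hat\Sigma_{\mu\nu}=\hat\Sigma_{\mu\nu\alpha}\hat c_\alpha$ is the fitted noise field. The noise fit may use its own basis and weights, and the force fit uses the symmetric weights. If $\epsilon=0$, any $\lambda$ and $p$ are allowed, and $\frac{3h}2\hat a\hat a^{\mathsf T}$ may replace $S$.

**Corollary.** *Assume (A1)–(A3). Let $z$ be stationary and ergodic with law $P$, let the errors be mutually independent, and let each basis be linearly independent in $L^2(P)$. Suppose that*

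$$
h\to0,\qquad\tau\to\infty,\qquad\epsilon^3/h^4\to0,\qquad\epsilon^2/(h^3\tau)\to0.
$$

*Then the $\hat\Sigma_{\mu\nu\alpha}$ converge in probability to the $L^2(P)$ projection coefficients of $\Sigma$. The $\hat F_{\mu\alpha}$ converge to those of $F$ if the span of the noise basis contains either the entries of $\Sigma$ or the velocity derivatives of the force basis. This span condition is unnecessary if $S$ replaces $\hat\Sigma$ in the force estimator.*

*If $\Sigma$ is constant and fitted by a constant in Eq. (11), and either the force basis is affine or the errors are Gaussian, then $\epsilon^3/h^4\to0$ can be relaxed to $\epsilon/h\to0$.*

The span condition, implicit in Ref. [5], ensures that truncating the noise field does not alter the correction term. The last statement covers the harmonic oscillator, for which the range $\epsilon\ll|v|\Delta t$ was observed numerically [5].

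In summary, under (A1)–(A3) the ULI formulas are special cases of one expansion. Dynamical noise and measurement error enter it through a single covariance, and the coefficients of the estimators are read off from that covariance.

### References

[1] J. N. Pedersen et al., Phys. Rev. E **94**, 062401 (2016).

[2] F. Ferretti, V. Chardès, T. Mora, A. M. Walczak and I. Giardina, Phys. Rev. X **10**, 031018 (2020); arXiv:1912.10491.

[3] A. Gloter, ESAIM Probab. Stat. **4**, 205 (2000); Scand. J. Stat. **33**, 83 (2006).

[4] A. Samson and M. Thieullen, Stochastic Process. Appl. **122**, 2521 (2012); P. Pilipovic, A. Samson and S. Ditlevsen, arXiv:2405.03606.

[5] D. B. Brückner, P. Ronceray and C. P. Broedersz, *Inferring the dynamics of underdamped stochastic systems*, Phys. Rev. Lett. **125**, 058103 (2020); arXiv:2002.06680.

[6] A. Frishman and P. Ronceray, Phys. Rev. X **10**, 021009 (2020).

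[7] Y. I. Low, *Comment on "Inferring the Dynamics of Underdamped Stochastic Systems"*, arXiv:2604.06037.

[8] Y. I. Low, *Second- and third-order properties of multidimensional Langevin equations*, arXiv:2312.04585.

[9] D. Florens-Zmirou, Statistics **20**, 547 (1989); see also E. S. Jørgensen and M. Sørensen, arXiv:2007.12441, Lemma B.2.

---

# Supplementary Material

Sections 1 and 2 prove Theorems 1 and 2. Section 3 shows that the remainder must contain terms beyond second order in the errors, and Section 4 proves the Corollary.

## 1 Expansion of a function of the data

Put $\theta=\epsilon/h\le1$, so that $h\delta=h^2+h\theta^2+\theta^3$. A quantity is $O(r)$ if each of its $L^q$ norms is at most $C_qr$, uniformly in $h$, $\epsilon$ and the window. Such bounds multiply, by Hölder's inequality, and survive conditional expectation. A regular function of $O(1)$ quantities is $O(1)$.

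Each $U\in\{X,V,A,B\}$ has the form $U=\sum_jw^U_jy_j$ with weights $O(1/h)$. Its kernel

$$
k_U(t)=\sum_jw^U_j\,(jh-t)_+
$$

is therefore bounded on $[0,3h]$, uniformly in $h$. Define

$$
m_U=\int_0^{3h}k_U\,dt,\qquad
C_{UU'}=\Sigma\int_0^{3h}k_Uk_{U'}\,dt+\Lambda\sum_jw^U_jw^{U'}_j. \tag{S1}
$$

Let $Z=(X,V,A,B)$. Its value on the straight line $y_j=x+jhv$, where $(x,v)=z(0)$, is

$$
Z^\circ=(X^\circ,v,0,0),\qquad X^\circ=x+O(h).
$$

**Lemma.** *Under (A1)–(A3), every regular $\Phi$ satisfies*

$$
E_0\Phi(Z)=\Big[\Phi+\sum_Um_UF_\mu\partial_{U_\mu}\Phi+\frac12\sum_{U,U'}(C_{UU'})_{\mu\nu}\partial_{U_\mu}\partial_{U'_\nu}\Phi\Big](Z^\circ)+O(h\delta). \tag{S2}
$$

*If $\Phi$ is a polynomial of degree at most two, the remainder is $O(h^2)$.*

*Proof.* Integration by parts gives $x(jh)=x+jhv+\int_0^{3h}(jh-t)_+\,dv(t)$. Hence $Z$ is the value at $t=3h$ of

$$
Z_t=Z^\circ+\zeta+\int_0^tk(s)\,dv(s),\qquad \zeta_U=\sum_jw^U_j\eta_j=O(\theta),
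$$

where $k=(k_X,k_V,k_A,k_B)$. This is what would be recorded if force and noise were switched off at time $t$. The integral is $O(\sqrt h)$ by the Burkholder–Davis–Gundy inequality, so $Z_t=O(1)$. By independence we may include the errors in the initial $\sigma$-field. Itô's formula then gives

$$
E_0\Phi(Z)=E_0\Phi(Z_0)+\int_0^{3h}E_0\Psi_t(z(t),Z_t)\,dt,
$$

$$
\Psi_t(z,Z)=\sum_Uk_U(t)F_\mu(z)\,\partial_{U_\mu}\Phi(Z)+\frac12\sum_{U,U'}k_U(t)k_{U'}(t)\Sigma_{\mu\nu}(z)\,\partial_{U_\mu}\partial_{U'_\nu}\Phi(Z).
$$

The stochastic integral has mean zero because its integrand is $O(1)$.

Now fix $t$. The function $\Psi_t$ is regular, with bounds independent of $t$ and $h$. By Itô's formula again, the process $s\mapsto\Psi_t(z(s),Z_s)$ has $O(1)$ drift and diffusion coefficients. Its conditional mean thus changes by $O(h)$ between $s=0$ and $s=t$, and

$$
E_0\Phi(Z)=E_0\Phi(Z^\circ+\zeta)+\int_0^{3h}E_0\Psi_t(z(0),Z^\circ+\zeta)\,dt+O(h^2). \tag{S3}
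$$

Finally, $\zeta$ is centered and independent of the motion, with $E\zeta_U\zeta_{U'}^{\mathsf T}=\Lambda\sum_jw^U_jw^{U'}_j$. Taylor's formula in $\zeta$ shows that the first term of Eq. (S3) is $\Phi(Z^\circ)$ plus the $\Lambda$ terms of Eq. (S2), up to $O(\theta^3)$. It also shows that the integrand is $\Psi_t(z(0),Z^\circ)+O(\theta^2)$. Integrating gives the $F$ and $\Sigma$ terms of Eq. (S2), up to $O(h\theta^2)$. If $\Phi$ has degree at most two, then $\Psi_t$ is affine in $Z$ and both Taylor remainders vanish. ∎

## 2 Derivation of the estimators

### 2.1 Kernel integrals

The kernels $k_A$ and $k_B$ are tents of height one on $[0,2h]$ and $[h,3h]$, and $u$ has kernel $(1-t/h)_+$. Thus $m_A=h$, and the only other integrals needed are $\int_0^1s^2\,ds=\frac13$ and $\int_0^1s(1-s)\,ds=\frac16$. With the weights of Eq. (2), and $k_X=O(h)$, Eq. (S1) becomes

$$
\begin{aligned}
C_{AA}=C_{BB}&=\frac{2h}{3}\Sigma+\frac{6}{h^2}\Lambda, &\qquad C_{AB}&=\frac h6\Sigma-\frac4{h^2}\Lambda,\\
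C_{Au}&=\frac h6\Sigma-\frac3{h^2}\Lambda, & C_{AX}&=\frac{p_0-2p_1+p_2}{h}\Lambda+O(h^2).
\end{aligned} \tag{S4}
$$

All these coefficients are $O(h+\theta^2)$. In the terms they multiply, we may therefore replace $X^\circ$ by $x$ at a cost $O(h\delta)$.

### 2.2 Force field

Take $\Phi=A_\mu c(X,V)$. Since $A=0$ at $Z^\circ$, only those terms of Eq. (S2) that differentiate the factor $A_\mu$ survive:

$$
E_0[A_\mu c]=hF_\mu c+(C_{AV})_{\mu\nu}\partial_{v_\nu}c+(C_{AX})_{\mu\nu}\partial_{x_\nu}c+O(h\delta).
$$

By bilinearity,

$$
C_{AV}=C_{Au}+\frac\lambda2C_{AA}=\frac{1+2\lambda}{6}\,h\Sigma+\frac{3(\lambda-1)}{h^2}\Lambda.
$$

Dividing by $h$ proves Eq. (7).

If $c$ is affine, then $\Phi$ has degree at most two and $\nabla c$ is constant, so the remainder in Eq. (7) is $O(h)$. For symmetric weights, $\zeta_A$ is uncorrelated with $(\zeta_X,\zeta_V)$, and hence independent of them if the errors are jointly Gaussian. The first term of Eq. (S3) is then exactly zero. That term was the only source of the $\theta^3$ remainder.

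### 2.3 Noise term

Take $\Phi=U_\mu U'_\nu\,c(X,V)$ with $U,U'\in\{A,B\}$. Both prefactors vanish at $Z^\circ$, so both must be differentiated:

$$
E_0[U_\mu U'_\nu c]=(C_{UU'})_{\mu\nu}\,c+O(h\delta).
$$

For constant $c$ the remainder is $O(h^2)$. From Eq. (S4),

$$
\frac{3}{2h}C_{AA}=\Sigma+\frac{9\Lambda}{h^3},\qquad
2C_{AA}+3C_{AB}=\frac{11h}{6}\Sigma,\qquad
2C_{AA}-8C_{AB}=\frac{44}{h^2}\Lambda.
$$

These three identities give Eq. (8), Eq. (9) and the formula for $L$. Equation (10) follows from Eq. (7) and from Eq. (9) applied to $\partial_{v_\nu}c$. This proves Theorem 2, and Theorem 1 is its case $\epsilon=0$. ∎

## 3 Size of the measurement error remainder

Take $d=1$, $c=v^2$, and independent, identically distributed errors. The first term of Eq. (S3) can then be computed exactly, whatever the dynamics.

For the force with $\lambda=1$, this term is

$$
E_0[\zeta_A(v+\zeta_V)^2]=\frac{E[(\eta_0-2\eta_1+\eta_2)(\eta_2-\eta_0)^2]}{4h^3}=\frac{E\eta_0^3}{2h^3}.
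$$

Consequently

$$
E_0[\hat aV^2]=Fv^2+\Sigma v+\frac{E\eta_0^3}{2h^4}+O(h+\theta^2),
$$

so skewed errors attain the order $\epsilon^3/h^4$.

For the noise, take Gaussian errors and the velocity $V=(-y_0-3y_1+3y_2+y_3)/(6h)$ of Ref. [5]. Then $E\zeta_A\zeta_V=-E\zeta_B\zeta_V=4\Lambda/(3h^2)$, and Wick's formula gives

$$
E_0[SV^2]=\Sigma v^2-\frac{64}{33}\frac{\Lambda^2}{h^5}+O(h+\theta^2).
$$

Thus, with a nonlinear basis, the conditions $h\to0$ and $\epsilon/h\to0$ alone do not make the bias vanish.

## 4 Convergence along a trajectory

Let $\ell_n$ be the value in window $n$ of $c$, $\hat a_\mu c$ or $S_{\mu\nu}c$, or of $\frac{3h}2\hat a_\mu\hat a_\nu c$ when $\epsilon=0$. Let $E_n$ condition on the motion up to time $nh$ and on the errors $\eta_j$ with $j<n$. By independence, those errors do not affect the conditional mean of $\ell_n$. The Lemma with $\Phi=c$ gives $E_0c=c+O(h+\theta^2)$. Together with Theorem 2, this yields

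$$
E_n\ell_n=g(z(nh))+O(\delta),
$$

where $g$ is respectively $c$, $F_\mu c+\kappa\Sigma_{\mu\nu}\partial_{v_\nu}c$ or, for both noise estimators, $\Sigma_{\mu\nu}c$.

Since $A,B=O(\sqrt h+\theta)$, in every case $\ell_n=O\big((\sqrt h+\theta)/h\big)$. The centered variable $\ell_n-E_n\ell_n$ is determined by the information on which $E_{n+4}$ conditions. Such variables are therefore orthogonal when their indices differ by at least four. Also $g(z(t))=g(z(nh))+O(\sqrt h)$ for $nh\le t\le(n+1)h$. It follows that

$$
\Big\|\langle\ell\rangle-\frac1\tau\int_0^\tau g(z(t))\,dt\Big\|_{L^2}\le C\Big(\sqrt h+\delta+\sqrt{\frac{1+\epsilon^2/h^3}{\tau}}\Big). \tag{S5}
$$

The right side tends to zero in the stated limit. By the ergodic theorem, $\langle\ell\rangle\to\int g\,dP$ in probability.

In particular, $\hat G$ converges to the positive definite Gram matrix $G$ of the basis. The coefficients in Eq. (11) are functions of finitely many such averages, and are continuous at the limit. Put $c_\alpha=(G^{-1/2}b)_\alpha$, and let $\Pi$ be the $L^2(P)$ projection onto the span of the noise basis. Then $\hat\Sigma\to\Pi\Sigma$ coefficientwise, and

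$$
\hat F_{\mu\alpha}\to\int F_\mu c_\alpha\,dP+\kappa\int(\Sigma-\Pi\Sigma)_{\mu\nu}\,\partial_{v_\nu}c_\alpha\,dP.
$$

Either span condition makes the last integral zero. If $S$ is used in place of $\hat\Sigma$, then $\Sigma$ replaces $\Pi\Sigma$ and the integral is absent.

In the final case of the Corollary, the only averages used are those of $S$, of $\hat a_\mu b_\alpha$, and of regular functions of $(X,V)$. For each of these, the improved remainders allow $h+\theta^2$ in place of $\delta$ in Eq. (S5). The condition $\epsilon^3/h^4\to0$ can therefore be replaced by $\theta\to0$. ∎
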